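# Dense Linear Classification on a Writable Disk at Nearly the Cost of Matrix Multiplication

Claude

*Autonomous unpublished manuscript*

When training data are larger than memory, the main cost of linear classification is moving them between disk and memory. Known bounds on the number of passes grow polynomially with the dimension, the condition number or the inverse accuracy. We show that this growth can be avoided if the data are dense and the disk is writable. Consider $l$ instances, $n$ features and $M$ words of memory, and let $d=\min(l,n)$. Our randomized algorithm solves the SVM problem to accuracy $\epsilon$ with the disk traffic of $\tilde O(1+d/\sqrt M)$ passes. The hidden factor is polylogarithmic in $l$, $n$, $1/\epsilon$ and the penalty parameter. The bound holds even if each access moves a contiguous block nearly as large as the memory. Thus, if a $d\times d$ matrix fits in memory, polylogarithmically many passes suffice, however large the data are. With fast matrix multiplication, the method runs in time $\tilde O(nl\,d^{\omega-2+o(1)})$. In particular, it approximately solves bounded linear programs with $n$ variables and $O(n)$ constraints in time $\tilde O(n^{\omega+o(1)})$, whatever the value of the exponent $\omega$.

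Additional Key Words and Phrases: External memory, linear classification, linear programming, support vector machines, variance reduction

## 1. INTRODUCTION

Yu et al. [2012] studied how to train a linear SVM on one machine whose memory cannot hold the data. They observed that disk access then dominates the running time. They asked for a method with three properties: it reads contiguous blocks, it converges to the optimum, and it goes over the data only a few times. Their block minimization method has the first two properties. For the third, their evidence is experimental, because the rate in their convergence theorem is an unspecified function of the data.

Later analyses fall into two groups. First-order methods need a number of passes polynomial in a condition number, an inverse margin or $1/\epsilon$. Interior point methods depend on these quantities only logarithmically, but they need about $\sqrt n$ passes even when an $n\times n$ matrix fits in memory [Liu et al. 2023]. With that much memory, least squares takes one pass. It is natural to ask whether SVM is inherently more expensive than least squares.

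We show that it is not, up to logarithmic factors, under two assumptions.

- The data are stored densely, so their size is $nl$.
- The algorithm may write files. Yu et al. also do so when they split the data.

We reduce training to polylogarithmically many dense matrix operations and sequential scans. The work is divided into logarithmically many outer iterations. In each one, we rescale the instances so that the optimum lies in a small $\ell_1$ ball. Sub-problems on this ball are solved by $\tilde O(n)$ stochastic steps, each of which reads $\tilde O(l)$ words. What a step reads is independent of the iterate. Therefore, the input of all steps can be written in advance and then read from beginning to end.

Section 2 gives the model and the main theorem. Section 3 describes the rescaling, Section 4 the sub-problem, and Section 5 its solver. Section 6 treats wide data, kernels and linear programs. Related approaches are discussed in Section 7 and limitations in Section 8. The longer proofs are in the appendices.

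## 2. A FRAMEWORK FOR TRAINING ON A WRITABLE DISK

Given $x_1,\dots,x_l\in R^n$ with $\|x_i\|\le1$, we consider

$$\min_w\quad P(w)=\frac12w^Tw+\sum_{i=1}^l\ell_i(x_i^Tw).\tag{1}$$

Each $\ell_i$ is convex and $C$-Lipschitz, where $C\ge1$, and has $O(1)$ linear or quadratic pieces. SVM uses $\ell_i(z)=C\max(1-y_iz,0)$. Instances of larger norm can be scaled down by increasing $C$.

For $0<\epsilon\le1$, let

$$\Gamma=1000(l+n)C/\epsilon,\qquad L=\log\Gamma,\qquad \Lambda=52L,\qquad d=\min(l,n).$$

Logarithms are natural, and $\tilde O$ hides a factor polynomial in $L$. A word has $\mathrm{poly}(L)$ bits, and each input number occupies one word.

We use the disk model of Aggarwal and Vitter [1988]. The memory holds $M$ words, and a transfer reads or writes $B$ contiguous words. We assume that $M\le nl$, that $M$ exceeds a fixed polynomial in $L$, and that $B$ is at most a suitable constant fraction of $M$. The data occupy $m=nl/B$ blocks, so we count $m$ transfers as one pass. The setting of Yu et al. [2012] is $B=\Theta(M)$.

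**THEOREM 2.1.** *There is a randomized algorithm that, with probability at least $0.9$, returns a vector within Euclidean distance $\epsilon$ of the solution of (1). It uses*

$$\tilde O\left(m\left(1+\frac d{\sqrt M}\right)\right)$$

*transfers, $\tilde O(nl)$ words of disk space and $\tilde O(nld)$ bit operations. If it is run in memory with fast matrix multiplication, it uses $\tilde O(nl\,d^{\omega-2+o(1)})$ bit operations.*

If $d^2\le M$, the bound is $\tilde O(m)$, which is optimal up to the hidden factor. Indeed, suppose that one entry of the data is $1$ and all others are $0$. The SVM solution is then the corresponding signed unit vector. For $\epsilon<1/2$, finding it is an unstructured search that needs $\Omega(m)$ reads. The term $md/\sqrt M$ is the cost of a classical out-of-core matrix product of the same dimensions [Hong and Kung 1981].

Algorithm 1 gives the framework. Until Section 6, we assume $n\le l$.

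**ALGORITHM 1:** Training by rescaling and sequential reads

1. Set the initial state $(t,z,\theta)$ by (6).
2. While $t<\Gamma^8$ (outer iteration):
   - 2.1. Call the current state $(t^\circ,z^\circ,\theta^\circ)$, and set $t=2t^\circ$.
   - 2.2. Write the matrices $Z$ of (9) and $Y$ of (14) to disk.
   - 2.3. Repeat $O(L^4)$ times: find $z(\theta)$ by $O(L)$ runs of Algorithm 2, and update $\theta$ by (8).
   - 2.4. Find $z(\theta)$ once more, and set $z=z(\theta)$.
3. Return the last $n$ coordinates of $z$.

## 3. RESCALING THE INSTANCES

We treat the regularizer as $n$ additional instances and let $p=l+n$. For $j\le l$, put $a_j=x_j$ and $\vartheta_j=\Gamma^{-3}$. For $j=l+i$, let $a_j$ be the $i$th unit vector, $\ell_j=0$ and $\vartheta_j=1$. Define

$$f_j(z)=\ell_j(z)+\vartheta_jz^2/2.$$

Let $A$ have rows $a_j^T$, and let $w^*$ minimize $\sum_jf_j(a_j^Tw)$. With $z^*=Aw^*$, there is a vector $\alpha^*$ such that

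$$\alpha_j^*\in\partial f_j(z_j^*)\quad\text{and}\quad A^T\alpha^*=0.$$

This condition gives $\|w^*\|\le lC$. It also shows that $P$ has a subgradient of norm at most $\Gamma^{-3}l^2C\le\epsilon/2$ at $w^*$. Because $P$ is 1-strongly convex, it suffices to find $w^*$ within distance $\epsilon/2$.

### 3.1. Good States

We smooth each loss at its own radius. Let $\eta$ have density $\kappa(x)=e^{-|x|}/2$, and define

$$\phi_j(z,\rho)=E\,f_j(z+\rho\eta).$$

This function is jointly convex in $(z,\rho)$. The radii are determined by $\theta=(S,s)$, where $S$ is an $n\times n$ positive definite matrix and $s\in R^p$ is positive:

$$\rho_j^2=a_j^TSa_j+s_j.$$

A *state* is a triple $(t,z,\theta)$ with $z\in R^p$ and $\Gamma^{-10}\le t\le2\Gamma^8$. We also require $\theta$ to be *admissible*, meaning that all $s_j$ and all eigenvalues of $S$ lie in $[\Gamma^{-18},\Gamma^{13}]$. With derivatives taken at $(z_j,\rho_j)$, put

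$$\alpha_j=\partial_z\phi_j,\qquad h_j=t\rho_j^2\,\partial_z^2\phi_j,\qquad W_j=t\rho_j\,\partial_\rho\phi_j,\tag{2}$$

$$G=\sum_j\frac{W_j}{\rho_j^2}a_ja_j^T,\qquad G_j=\frac pn\cdot\frac{W_j}{\rho_j^2}.$$

Let $\lambda_1,\dots,\lambda_n$ be the eigenvalues of $S^{1/2}GS^{1/2}$, and let $\lambda_{n+j}=s_jG_j$. A state is *good* if

$$\tfrac12\le\lambda_i\le2\ \text{ for all }i,\qquad\text{and}\qquad t\,(z-z^*)^T(\alpha-\alpha^*)\le2n.\tag{3}$$

A good state supplies both a scaling of the data and a small $\ell_1$ ball that contains the optimum.

**LEMMA 3.1.** *At a good state, let $\hat a_j=a_j/\rho_j$ and $H=\sum_jh_j\hat a_j\hat a_j^T$. Then*

$$h_j\ge\frac n{2\Lambda p},\qquad\sum_jh_j\le4n,\qquad\hat a_j^TH^{-1}\hat a_j\le2\Lambda,\tag{4}$$

$$\sum_j\frac{h_j}{\rho_j}|z_j-z_j^*|+\sum_jt\rho_j|\alpha_j-\alpha_j^*|\le400\Lambda n.\tag{5}$$

**LEMMA 3.2.** *The state*

$$t=\Gamma^{-10},\qquad z=0,\qquad S=\Big(2t\sum_j\vartheta_ja_ja_j^T\Big)^{-1},\qquad s_j=\frac n{2tp\vartheta_j}\tag{6}$$

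*is good. At a good state with $t\ge\Gamma^8$, the vector of the last $n$ coordinates of $z$ is within distance $\epsilon/2$ of $w^*$.*

Both lemmas are proved in Appendix A. It remains to move from a good state at $t$ to a good state at $2t$.

### 3.2. Updating the Radii

Fix $t$ and a convex function $K:R^p\to R$. Suppose that for each $\theta$ there is a minimizer

$$z(\theta)=\arg\min_z\ t\sum_j\phi_j(z_j,\rho_j)+K(z).\tag{7}$$

Evaluate $G$ and $G_j$ at $(t,z(\theta),\theta)$, let $\tau=1/(8\Lambda^2)$, and update

$$S\leftarrow(1-\tau)S+2\tau(S^{-1}+G)^{-1},\qquad s_j\leftarrow(1-\tau)s_j+2\tau(s_j^{-1}+G_j)^{-1}.\tag{8}$$

**THEOREM 3.3.** *For $\Gamma^{-10}\le t\le2\Gamma^8$, update (8) preserves admissibility. From any admissible $\theta$, after $O(L^4)$ updates the state $(t,z(\theta),\theta)$ has $0.8\le\lambda_i\le1.2$ for all $i$.*

Appendix B contains the proof. The theorem gives the first condition in (3) for every $K$. We next choose $K$ so that the second condition holds and (7) is cheap to solve.

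## 4. THE SUB-PROBLEM OF AN OUTER ITERATION

Let $(t^\circ,z^\circ,\theta^\circ)$ be good, with associated vectors $\rho^\circ,\alpha^\circ,h^\circ$. Let $t=2t^\circ$ and $D=\mathrm{diag}(h^\circ)$, and let $\hat A$ have rows $a_j^T/\rho_j^\circ$. These quantities stay fixed during the outer iteration. Products and quotients of vectors are taken coordinate-wise.

### 4.1. A Redundant Parametrization

We represent $w$ by its predictions on a sample of instances. Draw $N=\lceil200\Lambda Ln\rceil$ independent indices with probabilities proportional to $h_j^\circ$. Let $\bar A$ consist of the corresponding rows of $\hat A$, and define

$$Z=\hat A(\bar A^T\bar A)^{-1}\bar A^T\in R^{p\times N}.\tag{9}$$

Thus $Z\bar Aw=\hat Aw$ for all $w$.

The variables of the sub-problem are $\zeta=(\xi,v,\beta)\in R^N\times R^p\times R^p$. We use the abbreviations

$$u=D^{-1}v,\qquad z=\rho^\circ u,\qquad r=Z\xi-u,\qquad c=Z^T\beta.$$

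Here $r$ and $c$ are the primal and dual residuals. The old state and the optimum correspond to

$$\zeta^\circ=(\xi^\circ,\ Dz^\circ/\rho^\circ,\ t\rho^\circ\alpha^\circ),\qquad\zeta^\dagger=(\bar Aw^*,\ Dz^*/\rho^\circ,\ t\rho^\circ\alpha^*),$$

where $\xi^\circ$ lists the sampled coordinates of $z^\circ/\rho^\circ$. Both residuals vanish at $\zeta^\dagger$.

**LEMMA 4.1.** *With probability at least $1-1/(500L)$, the matrix $Z$ is well defined, its rows have norm at most $1$, $Z^TDZ\preceq I$, and $\|\zeta^\dagger-\zeta^\circ\|_1=O(nL^5)$.*

### 4.2. A Regularized Saddle-Point Problem

Let $q=1+1/\log(N+2p)$, and define $\psi=\psi_1+\psi_2$ by

$$\psi_1=\frac8{q-1}\|(\xi,v)-(\xi^\circ,v^\circ)\|_q^2,\qquad\psi_2=\frac8{q-1}\|\beta-\beta^\circ\|_q^2.$$

The function $\frac12\|\cdot\|_q^2$ is $(q-1)$-strongly convex in $\|\cdot\|_q$ [Ball et al. 1994]. In our dimensions, $\|\cdot\|_q\le\|\cdot\|_1\le e\|\cdot\|_q$. Hence $\psi$ is 1-strongly convex in $\|\cdot\|_1$, and $\psi(\zeta)=O(L)\|\zeta-\zeta^\circ\|_1^2$. We fix $\mu=\Theta(1/(nL^{11}))$ so that the conclusion of Lemma 4.1 implies $\mu\psi(\zeta^\dagger)\le n$.

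Let $g(u)=t\sum_j\phi_j(\rho_j^\circ u_j,\rho_j)$, where $\rho$ is given by the current $\theta$. The sub-problem is

$$\min_{\xi,v}\max_\beta\quad g(u)+\beta^Tr+\frac12r^TDr-\frac12c^Tc+\mu\psi_1-\mu\psi_2.\tag{10}$$

It is strongly convex–concave, so it has a unique solution. Only $g$ depends on $\theta$. Eliminating $\beta$ and $\xi$ therefore gives a problem of the form (7), which defines $z(\theta)$.

The solution of (10) is the zero of $\Phi=\mu\nabla\psi+\mathcal T$, where

$$\mathcal T(\zeta)=\big(c+Z^TDr,\ \ D^{-1}(\nabla g(u)-\beta)-r,\ \ Zc-r\big).$$

Define a seminorm by $|\zeta|^2=r^TDr+c^Tc$. Expanding the inner product gives

$$\langle\mathcal T(\zeta)-\mathcal T(\zeta'),\zeta-\zeta'\rangle=\langle\nabla g(u)-\nabla g(u'),u-u'\rangle+|\zeta-\zeta'|^2.\tag{11}$$

**THEOREM 4.2.** *If the conclusion of Lemma 4.1 holds, then for every admissible $\theta$ the state $(t,z(\theta),\theta)$ satisfies $t(z-z^*)^T(\alpha-\alpha^*)\le n$.*

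Both results of this section are proved in Appendix C. By Theorems 3.3 and 4.2, each outer iteration ends in a good state.

## 5. SOLVING THE SUB-PROBLEM BY SEQUENTIAL READS

Split $\mathcal T=\mathcal D+\mathcal A$, where

$$\mathcal D(\zeta)=\big(0,\ D^{-1}(\nabla g(u)-\beta)+u,\ u\big),\qquad\mathcal A\zeta=\big(c+Z^TDr,\ -Z\xi,\ Zc-Z\xi\big).\tag{12}$$

The operator $\mathcal D$ is monotone, acts separately on each pair $(v_j,\beta_j)$, and needs no access to $Z$. We handle it implicitly. Up to sign, the nonzero blocks of the matrix $\mathcal A$ are $Z^TDZ$, $Z^T$, $Z$ and $ZZ^T$. By Lemma 4.1, all their entries lie in $[-1,1]$, so

$$\|\mathcal A\zeta\|_\infty\le\|\zeta\|_1.\tag{13}$$

A first-order method thus needs $\tilde O(1/\mu)=\tilde O(n)$ steps. An exact product with $\mathcal A$ would cost a pass at every step, so we estimate it.

### 5.1. Records

Let $U$ consist of the first $p$ columns of the smallest $\pm1$ Walsh–Hadamard matrix of order at least $p$. Multiply its columns by independent random signs, and put

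$$Y=UD^{1/2}Z.\tag{14}$$

The columns of $D^{1/2}Z$ have norm at most $1$, and $Y$ has fewer than $\Gamma^4$ entries. By Hoeffding's inequality, with probability at least $1-\Gamma^{-3}$,

$$\max_{i,j}|Y_{ij}|\le4\sqrt L.\tag{15}$$

Write $U_i$ and $Y_i$ for the $i$th rows, viewed as column vectors. Let $k=\lceil p/n\rceil$. A *record* contains

- $k$ independent uniform row indices $i$, with the rows $Y_i$, and
- a uniform sign vector $\sigma\in\{\pm1\}^N$, with the vector $Z\sigma$.

A record has $\tilde O(p)$ words. Given any $\zeta$, it allows us to compute the numbers

$$\chi_i=Y_i^T\xi-U_i^TD^{1/2}u=U_i^TD^{1/2}r,\qquad\chi=(Z\sigma)^T\beta=\sigma^Tc.$$

With sums over the $k$ sampled indices, let $\hat r=\frac1kD^{-1/2}\sum_i\chi_iU_i$ and

$$\hat{\mathcal A}\zeta=\Big(\chi\sigma+\frac1k\sum_i\chi_iY_i,\ \ -u-\hat r,\ \ \chi Z\sigma-u-\hat r\Big).$$

Using the fast Walsh–Hadamard transform, this takes $\tilde O(p)$ operations.

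**LEMMA 5.1.** *Assume (15) and the conclusion of Lemma 4.1. There is $\nu=O(L^2)$, with $\nu\ge1$, such that for every fixed $\zeta$,*

$$E\,\hat{\mathcal A}\zeta=\mathcal A\zeta\qquad\text{and}\qquad E\|\hat{\mathcal A}\zeta-\mathcal A\zeta\|_\infty^2\le\nu|\zeta|^2.$$

The variance is controlled by the same seminorm that appears in (11). This is the purpose of the two residual penalties in (10). They absorb the noise, so the estimates slow the method by only a logarithmic factor.

### 5.2. The Solver

Let $\gamma=1/(96\nu)$ and $T=\lceil8/(\gamma\mu)\rceil=\tilde O(n)$.

**ALGORITHM 2:** One run for sub-problem (10), starting from $\zeta_0$

1. Write $T$ fresh independent records to a file.
2. Compute $F_{-1}=F_0=\mathcal A\zeta_0$.
3. For $i=0,\dots,T-1$:
   - 3.1. Find $\zeta_{i+1}$ from
   $$(1+\gamma\mu)\nabla\psi(\zeta_{i+1})+\gamma\mathcal D(\zeta_{i+1})=\nabla\psi(\zeta_i)-\gamma(2F_i-F_{i-1}).\tag{16}$$
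   - 3.2. Read the next record, and set $F_{i+1}=F_0+\hat{\mathcal A}(\zeta_{i+1}-\zeta_0)$.
4. Return one of $\zeta_1,\dots,\zeta_T$, with the index drawn uniformly in advance.

Let $\zeta^*$ solve (10). We measure the error by $\mathcal E(\zeta)=\langle\Phi(\zeta),\zeta-\zeta^*\rangle$, which is at least $\mu\|\zeta-\zeta^*\|_1^2$.

**THEOREM 5.2.** *Under the assumptions of Lemma 5.1, the output $\zeta$ of Algorithm 2 satisfies $E\,\mathcal E(\zeta)\le\mathcal E(\zeta_0)/2$.*

Appendix D proves both results of this section.

The file in Algorithm 2 has $\tilde O(pn)$ words. It is produced by one matrix product and some sorting. Algorithm 1 calls Algorithm 2 only $O(L^6)$ times, which leads to Theorem 2.1. Appendix E gives the details, including the solution of (16) and the effect of rounding.

## 6. OTHER PROBLEMS

### 6.1. More Features than Instances

Suppose $n>l$, and let $X$ have rows $x_i^T$. Put $\delta=\epsilon^2/(4C^2l)$, and compute the Cholesky factorization $XX^T+\delta I=RR^T$. Solve (1) within $\epsilon/2$ for the $l\times l$ data matrix $R$, obtaining $\hat w$. Return $X^TR^{-T}\hat w$.

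To justify this, note that the rows of $R$ are isometric to those of $[X,\sqrt\delta I]$. The objective for these augmented data is at least $P(w)-lC^2\delta/2$, and it equals $P(w)$ when the added coordinates vanish. By strong convexity, the first $n$ coordinates of its minimizer are within $C\sqrt{l\delta}=\epsilon/2$ of the solution of (1).

The coefficients $R^{-T}\hat w$ depend on the data only through $XX^T$. Hence a kernel SVM whose $l\times l$ kernel matrix is on disk, with diagonal entries at most $1$, is trained in $\tilde O(1+l/\sqrt M)$ passes over that matrix.

### 6.2. Linear Programming

**COROLLARY 6.1.** *Consider minimizing $x_0^Tw$ subject to $x_i^Tw\ge b_i$ for $i=1,\dots,l$, where $l\ge n$ and all $\|x_i\|\le1$. Suppose that an optimal solution has norm at most a known $R\ge1$. With probability at least $0.9$, we can find $w$ that violates each constraint by at most $\epsilon$ and has objective value at most $\mathrm{OPT}+\epsilon$, in time*

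$$l\,n^{\omega-1+o(1)}\,\mathrm{polylog}(lR/\epsilon).$$

*Proof.* Let $C_1=R^2/\epsilon$ and $C_2=4C_1^2/\epsilon$, and let $\bar w$ minimize

$$\tfrac12w^Tw+C_1x_0^Tw+C_2\sum_i\max(b_i-x_i^Tw,0).$$

The minimum is at most $R^2/2+C_1\mathrm{OPT}$, so $x_0^T\bar w\le\mathrm{OPT}+\epsilon/2$. The first two terms sum to at least $-C_1^2/2$. Thus the total violation is at most $(R+C_1)^2/(2C_2)\le\epsilon/2$. Apply Theorem 2.1 with accuracy $\epsilon/2$. ∎

## 7. RELATED APPROACHES

### 7.1. Out-of-Core and Streaming Methods

Chang and Roth [2011] speed up block minimization by caching informative instances. Ferris and Munson [2003] run an interior point method with the data on disk and an $n\times n$ matrix in memory. Neither work bounds the number of passes by a polylogarithm.

Streaming algorithms for linear programming use $O(n)$ or more passes when based on sampling constraints [Assadi et al. 2019]. They use $\tilde O(\sqrt n)$ passes when based on interior points [Liu et al. 2023; van den Brand et al. 2026]. For separable data with margin $\gamma_0$, Karmarkar et al. [2026] use $\tilde O(\gamma_0^{-2/3})$ matrix–vector products. The streaming algorithms do not write to disk, so their model is more restrictive than ours.

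### 7.2. Fast Interior Point Methods

For $l=O(n)$, Cohen et al. [2019] solve linear programs in time about $n^\omega+n^{2.5-\alpha_0/2}+n^{2+1/6}$, where $\alpha_0$ is the dual exponent of matrix multiplication. Lee et al. [2019] extend this result to empirical risk minimization, and Jiang et al. [2021] reduce the last term to $n^{2+1/18}$. Corollary 6.1 removes both additional terms, at the price of a higher power of $\log(1/\epsilon)$.

For very tall data, the methods of van den Brand et al. [2020; 2021] use fewer arithmetic operations than ours. However, they fetch adaptively chosen instances in each of about $\sqrt n$ iterations. With large blocks, each such iteration may cost a pass.

### 7.3. Sources of the Techniques

Alternating a first-order method with rescaling is an established idea; see, for example, Chubanov [2015]. Our weights play the role of those of Lee and Sidford [2014]. Their computation and use for sampling are related to Fazel et al. [2022] and Cohen and Peng [2015]. The potential in Appendix B is modeled on Gaussian variational inference [Challis and Barber 2013].

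Problem (10) is a primal–dual form of the proximal augmented Lagrangian [Rockafellar 1976]. Step (16) is the reflected step of Malitsky and Tam [2020] and Kotsalis et al. [2022]. The use of an exact value at $\zeta_0$ is due to Johnson and Zhang [2013]. It was developed for games and variational inequalities by Carmon et al. [2019] and Alacaoglu and Malitsky [2022]. Randomized Hadamard mixing comes from Ailon and Chazelle [2009], and Lee et al. [2019] also precompute sketches by matrix multiplication.

To our knowledge, two points are new here. The first is that regularized $\ell_1$ sub-problems in one fixed scaling suffice to double $t$. The second is that the residual penalties cancel the variance of sketches drawn in advance.

## 8. DISCUSSION AND CONCLUSIONS

For dense data and a writable disk, the three properties sought by Yu et al. [2012] can be guaranteed together whenever a $d\times d$ matrix fits in memory. For any shape of data, training has nearly the disk cost of forming the smaller Gram matrix by the classical method.

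The result has limits. Sparse data are charged at their dense size, so the theorem says little about very sparse document collections. We do not prove that the term $d/\sqrt M$ is necessary. Finally, the hidden power of $L$ is large, and we make no claim about practical speed. Obtaining a comparable bound in terms of the number of nonzeros is the main open question.

## A. PROOFS OF LEMMAS 3.1 AND 3.2

We omit the index $j$ where possible. The measure $f''$ is $\vartheta$ times Lebesgue measure plus a measure of mass at most $2C$. With $x=(y-z)/\rho$, define

$$J_i=\rho\int|x|^i\kappa(x)\,f''(dy),\qquad i=0,1,2.$$

Integration by parts and differentiation give

$$\rho^2\partial_z^2\phi=J_0,\qquad\rho\,\partial_\rho\phi=\rho\,\partial_\rho J_0=J_0+J_1,\qquad\rho^2\partial_\rho^2\phi=J_2.\tag{17}$$

The Lebesgue part contributes $i!\,\vartheta\rho^2$ to $J_i$, and $(1+|x|)\kappa(x)\le1/2$. Hence, for every $z$,

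$$2t\vartheta\le W/\rho^2\le t(2\vartheta+C/\rho).\tag{18}$$

Let $b=13L$, $i\in\{1,2\}$ and $\rho\ge\Gamma^{-9}/2$. The region $|x|\le b$ contributes at most $b^iJ_0$ to $J_i$. Outside it, the Lebesgue part contributes at most $2J_0$. The other part contributes at most $\rho Cb^ie^{-b}\le b^i\vartheta\rho^2\le b^iJ_0$. Thus $J_i\le3b^iJ_0$. Since $\Lambda=4b$,

$$J_0+J_1\le\Lambda J_0,\qquad J_2\le\Lambda^2J_0,\qquad h\le W\le\Lambda h.\tag{19}$$

Put $\pi_i=1$ for $i\le n$ and $\pi_i=n/p$ for $i>n$. The definitions give

$$\sum_i\pi_i=2n,\qquad\sum_i\pi_i\lambda_i=\sum_jW_j.\tag{20}$$

**Proof of (4).** We have $W_j\ge(n/p)\lambda_{n+j}\ge n/(2p)$, and (20) gives $\sum_jW_j\le4n$. Moreover, $H\succeq G/\Lambda\succeq S^{-1}/(2\Lambda)$ and $\hat a_j^TS\hat a_j\le1$. Together with (19), these facts give (4).

**Proof of (5).** Let $X_1=(z^*-z)/\rho$ and $X_2=\rho(\alpha^*-\alpha)/J_0$. Split $f''=f''_-+f''_+$ into parts supported to the left and to the right of $z^*$, dividing any atom at $z^*$ according to $\alpha^*$. Since $\alpha=E f'(z+\rho\eta)$,

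$$\alpha^*-\alpha=\int\Pr(\eta<x)\,f''_-(dy)-\int\Pr(\eta>x)\,f''_+(dy).$$

Suppose $X_1\ge4\Lambda$. The second integral then equals $\int\kappa\,df''_+$, which is at most $J_1/(4\Lambda\rho)\le J_0/(4\rho)$. Because $\Pr(\eta<x)\ge\kappa(x)$, the first integral is at least $3J_0/(4\rho)$. Hence $X_2\ge1/2$.

Suppose instead $X_1\le1$. Since $\Pr(\eta<x)\le2e\kappa(x)$ for $x\le1$, we get $X_2<6$.

The symmetric statements hold for the opposite signs. Therefore, if $|X_1|\ge4\Lambda$ or $|X_2|\ge6$, the two numbers have the same sign, $|X_1|\ge1$ and $|X_2|\ge1/2$. In that case $|X_1|+|X_2|\le3X_1X_2$. Otherwise, $|X_1|+|X_2|-3X_1X_2\le82\Lambda$. In all cases,

$$|X_1|+|X_2|\le3X_1X_2+82\Lambda.$$

Multiply by $h=tJ_0$ and sum over $j$. By (3) and (4), the left side of (5) is at most $6n+328\Lambda n$. ∎

**Proof of Lemma 3.2.** The parameters in (6) are admissible, and $\rho_j\ge\Gamma^{4.5}$. By (18), $W_j/\rho_j^2\in[2t\vartheta_j,4t\vartheta_j]$, so every $\lambda_i$ lies in $[1,2]$. At $z=0$, we have $|\alpha_j|\le C$ for $j\le l$ and $\alpha_j=0$ for $j>l$. Since $(z^*)^T\alpha^*=0$,

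$$t(z-z^*)^T(\alpha-\alpha^*)=-t(z^*)^T\alpha\le tl^2C^2\le1.$$

For the second claim, let $j>l$. Then $h_j=t\rho_j^2$, so $h_j/\rho_j=\sqrt{th_j}\ge\sqrt{tn/(2\Lambda p)}$. By (5) and $\Lambda\le\Gamma$, the $\ell_1$ distance to $w^*$ is at most $400\Lambda^{3/2}\sqrt{2np/t}\le\epsilon/2$. ∎

## B. PROOF OF THEOREM 3.3

Let $\theta$ be admissible. By (18), all $G_j$ and all eigenvalues of $G$ lie in $[\Gamma^{-13},\Gamma^{18}]$. For the lower bound on $G$, use the last $n$ instances. Update (8) is a convex combination of $S$ and the harmonic mean of $S$ and $G^{-1}$, and likewise for $s_j$. It therefore preserves admissibility. Also, $\Gamma^{-31}\le\lambda_i\le\Gamma^{31}$.

Define

$$\Psi(\theta)=\min_z\Big[t\sum_j\phi_j(z_j,\rho_j)+K(z)\Big]-\frac12\log\det S-\frac n{2p}\sum_j\log s_j,$$

$$\delta_i=\frac{\lambda_i-1}{\lambda_i+1},\qquad\mathcal R=\sum_i\pi_i(\lambda_i-1)\delta_i=\sum_i\pi_i(\lambda_i+1)\delta_i^2.$$

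**The gap is $O(L)\mathcal R$.** Let $\theta'$ be arbitrary, with radii $\rho'$. By joint convexity of $\phi_j$ and optimality of $z(\theta)$, the bracketed minimum increases by at least $\sum_jW_j(\rho_j'/\rho_j-1)$ when $\theta$ is replaced by $\theta'$.

Put $Q=(S^{-1/2}S'S^{-1/2})^{1/2}$ and $Q_j=(s_j'/s_j)^{1/2}$. The Cauchy–Schwarz inequality gives

$$\rho_j\rho_j'\ge a_j^TS^{1/2}QS^{1/2}a_j+Q_js_j.$$

Hence

$$\Psi(\theta')-\Psi(\theta)\ge\mathrm{tr}\big(S^{1/2}GS^{1/2}(Q-I)\big)-\log\det Q+\frac np\sum_j\big(\lambda_{n+j}(Q_j-1)-\log Q_j\big).$$

Minimizing the right side over $Q$ and the $Q_j$ yields

$$\Psi(\theta)-\inf\Psi\le\sum_i\pi_i(\lambda_i-1-\log\lambda_i)=O(L)\,\mathcal R.\tag{21}$$

The last step uses $\lambda_i\ge\Gamma^{-31}$.

**An update gains $\tau\mathcal R/4$.** Now let $\theta'$ be the result of (8). Let $e_i$ be orthonormal eigenvectors of $S^{1/2}GS^{1/2}$. Then

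$$S'=S^{1/2}\Big(I-\tau\sum_{i\le n}\delta_ie_ie_i^T\Big)S^{1/2},\qquad s_j'=(1-\tau\delta_{n+j})s_j.$$

Define $c_{ji}=(e_i^TS^{1/2}a_j)^2/\rho_j^2$ for $i\le n$, $c_{j,n+j}=s_j/\rho_j^2$, and $c_{ji}=0$ otherwise. Then $\sum_ic_{ji}=1$ and $\sum_jW_jc_{ji}=\pi_i\lambda_i$. With $\bar\delta_j=\sum_ic_{ji}\delta_i$, we have $(\rho_j')^2=(1-\tau\bar\delta_j)\rho_j^2$ and

$$\sum_jW_j\bar\delta_j=\sum_i\pi_i\lambda_i\delta_i,\qquad\sum_jW_j\bar\delta_j^2\le\sum_i\pi_i\lambda_i\delta_i^2.$$

Keep $z=z(\theta)$ fixed. By (17) and (19), between $\rho_j$ and $\rho_j'$ we have

$$t\,\partial_\rho^2\phi_j\le\Lambda^2e^{(\Lambda+2)\tau}h_j/\rho_j^2\le2\Lambda^2W_j/\rho_j^2.$$

Taylor's theorem then shows that $t\phi_j$ increases by at most $W_j(-\tau\bar\delta_j/2+\Lambda^2\tau^2\bar\delta_j^2)$. The logarithmic terms increase by at most $\sum_i\pi_i(\tau\delta_i+\tau^2\delta_i^2)/2$. Summing,

$$\Psi(\theta')-\Psi(\theta)\le-\tau\mathcal R/2+\Lambda^2\tau^2\mathcal R\le-\tau\mathcal R/4.\tag{22}$$

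By (21), the initial gap is $\Gamma^{O(1)}$. By (21) and (22), each update multiplies the gap by $1-\Omega(L^{-3})$. After $O(L^4)$ updates it is at most $\tau n/(400p)$, and (22) then gives $\mathcal R\le n/(100p)$. Since $\pi_i\ge n/p$, every $\lambda_i$ lies in $[0.8,1.2]$. ∎

## C. PROOFS OF LEMMA 4.1 AND THEOREM 4.2

We use the matrix Chernoff bound [Tropp 2012]. Suppose that independent positive semidefinite $n\times n$ matrices have norm at most $b$, and that their sum has mean $aI$. Then the sum is at least $(a/2)I$, except with probability $ne^{-a/(8b)}$.

**Proof of Lemma 4.1.** Let $H$ and $\hat a_j$ be as in Lemma 3.1 for the old state. Apply the bound to the sampled matrices $H^{-1/2}\hat a_j\hat a_j^TH^{-1/2}$. By (4), we may take $b=2\Lambda$ and $a=N/\sum_jh_j^\circ\ge N/(4n)$. Except with probability $n\Gamma^{-3}$, we obtain $\bar H:=\bar A^T\bar A\succeq2\Lambda H$.

Row $j$ of $Z$ then has squared norm $\hat a_j^T\bar H^{-1}\hat a_j\le1$. Moreover,

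$$Z^TDZ=\bar A\bar H^{-1}H\bar H^{-1}\bar A^T\preceq\bar A\bar H^{-1}\bar A^T\preceq I.$$

By (5) and $t=2t^\circ$, we have $\|v^\dagger-v^\circ\|_1+\|\beta^\dagger-\beta^\circ\|_1\le800\Lambda n$. The vector $\xi^\dagger-\xi^\circ$ lists the sampled coordinates of $(z^*-z^\circ)/\rho^\circ$. Since $\sum_jh_j^\circ\ge n/(2\Lambda)$,

$$E\|\xi^\dagger-\xi^\circ\|_1=\frac N{\sum_jh_j^\circ}\|v^\dagger-v^\circ\|_1=O(nL^4).$$

Markov's inequality, with failure probability $1/(1000L)$, completes the proof. ∎

**Proof of Theorem 4.2.** Let $\zeta$ solve (10). The formula for $\mathcal T$ vanishes at $\zeta^\dagger$ if $\nabla g(u^\dagger)$ is replaced by $\beta^\dagger$. The algebraic identity (11) remains valid under this replacement. Because $\nabla g(u)=t\rho^\circ\alpha$, it gives

$$t(z-z^*)^T(\alpha-\alpha^*)\le\langle\mathcal T(\zeta),\zeta-\zeta^\dagger\rangle=\mu\langle\nabla\psi(\zeta),\zeta^\dagger-\zeta\rangle\le\mu\psi(\zeta^\dagger)\le n.\qquad∎$$

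## D. PROOFS OF LEMMA 5.1 AND THEOREM 5.2

Nemirovski's inequality states that independent mean-zero vectors $X_i\in R^p$, $p\ge2$, satisfy

$$E\Big\|\sum_iX_i\Big\|_\infty^2\le O(\log p)\sum_iE\|X_i\|_\infty^2;$$

see Dümbgen et al. [2010].

**Proof of Lemma 5.1.** For a uniform row index, $E\,U_iU_i^T=I$. Hence

$$E\hat r=r,\qquad E\chi_iY_i=Z^TDr,\qquad E\chi_i^2=r^TDr.$$

Likewise, $E\chi\sigma=c$ and $E\chi^2=c^Tc$. Since $u+r=Z\xi$, the estimate is unbiased.

By (4), $\|\chi_iD^{-1/2}U_i\|_\infty^2\le2\Lambda(p/n)\chi_i^2$. Nemirovski's inequality and $k\ge p/n$ give

$$E\|\hat r-r\|_\infty^2=O(L^2)\,r^TDr.$$

By (15) and convexity, $E\|\frac1k\sum_i\chi_iY_i\|_\infty^2\le16L\,r^TDr$. Also, $E\|\chi\sigma\|_\infty^2=c^Tc$.

The rows of $Z$ have norm at most $1$, so Hoeffding's inequality gives $E\|Z\sigma\|_\infty^4=O(L^2)$. Since $E\chi^4\le3(c^Tc)^2$, the Cauchy–Schwarz inequality gives $E\|\chi Z\sigma\|_\infty^2=O(L)\,c^Tc$. Centering increases each of these second moments by a factor of at most $4$. Adding the bounds proves the lemma. ∎

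**Proof of Theorem 5.2.** Let

$$\Delta_i=\zeta_i-\zeta^*,\qquad\varepsilon_i=F_i-\mathcal A\zeta_i,\qquad d_i=F_i-F_{i-1},\qquad\mathcal E_i=\mathcal E(\zeta_i),$$

$$V_i=\psi(\zeta^*)-\psi(\zeta_i)-\langle\nabla\psi(\zeta_i),\zeta^*-\zeta_i\rangle.$$

Then $V_i\ge\frac12\|\Delta_i\|_1^2$ and $\varepsilon_0=d_0=0$. From $\Phi(\zeta^*)=0$ and (11),

$$\mathcal E_i\ge\mu V_i+|\Delta_i|^2.\tag{23}$$

The point $\zeta_i$ is determined before the $i$th record is read. By Lemma 5.1 and (23),

$$E\langle\varepsilon_i,\Delta_i\rangle=0,\qquad E\|\varepsilon_i\|_\infty^2\le\nu\,E|\zeta_i-\zeta_0|^2\le2\nu(E\mathcal E_i+\mathcal E_0).\tag{24}$$

Equation (16) can be written as

$$\nabla\psi(\zeta_{i+1})-\nabla\psi(\zeta_i)+\gamma\big(\Phi(\zeta_{i+1})+\varepsilon_{i+1}-d_{i+1}+d_i\big)=0.$$

Take the inner product with $\Delta_{i+1}$. By the three-point identity, the first difference contributes at least $V_{i+1}-V_i+\frac12\|\zeta_{i+1}-\zeta_i\|_1^2$. In addition,

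$$\gamma\langle d_i,\Delta_{i+1}\rangle\ge\gamma\langle d_i,\Delta_i\rangle-\gamma^2\|d_i\|_\infty^2-\tfrac14\|\zeta_{i+1}-\zeta_i\|_1^2.$$

Sum over $i$. The terms $\langle d_i,\Delta_i\rangle$ telescope, and $\gamma\langle d_T,\Delta_T\rangle-V_T\le\gamma^2\|d_T\|_\infty^2$. We obtain

$$\gamma\sum_{i=1}^T\big(\mathcal E_i+\langle\varepsilon_i,\Delta_i\rangle\big)\le V_0+\sum_{i=1}^T\Big(\gamma^2\|d_i\|_\infty^2-\tfrac14\|\zeta_i-\zeta_{i-1}\|_1^2\Big).$$

By (13),

$$\|d_i\|_\infty^2\le3\big(\|\zeta_i-\zeta_{i-1}\|_1^2+\|\varepsilon_i\|_\infty^2+\|\varepsilon_{i-1}\|_\infty^2\big).$$

Since $3\gamma^2\le1/4$, the right side of the summed inequality is at most $V_0+6\gamma^2\sum_i\|\varepsilon_i\|_\infty^2$.

Let $\bar{\mathcal E}=\frac1T\sum_{i=1}^TE\mathcal E_i$, which is the expected error of the output. Using (23) and (24),

$$\bar{\mathcal E}\le\frac{\mathcal E_0}{\gamma\mu T}+12\gamma\nu(\bar{\mathcal E}+\mathcal E_0)\le\frac{\mathcal E_0}4+\frac{\bar{\mathcal E}}8.\tag{25}$$

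Hence $\bar{\mathcal E}\le\mathcal E_0/2$. ∎

## E. PROOF OF THEOREM 2.1

**Correctness.** There are at most $27L$ outer iterations. Lemma 4.1 and (15) hold in all of them with probability at least $0.94$.

At a good state, (4), (5) and admissibility bound the entries of $\zeta^\circ$ and $\Phi(\zeta^\circ)$ by $\Gamma^{O(1)}$. Strong monotonicity gives $\|\zeta^\circ-\zeta^*\|_1\le\|\Phi(\zeta^\circ)\|_\infty/\mu$, so $\mathcal E(\zeta^\circ)=\Gamma^{O(1)}$.

Fix a large constant $a$. Start at $\zeta^\circ$, and feed the output of each run of Algorithm 2 to the next. By Theorem 5.2 and Markov's inequality, $O(L)$ runs find $z(\theta)$ within $\Gamma^{-a}$, except with probability $\Gamma^{-a}$.

This error is harmless. Since $|\partial_z\log W_j|\le1/\rho_j$, the result of (8) has relative error $\Gamma^{-a+O(1)}$. By (18), this changes $\Psi$ by $\Gamma^{-a+O(1)}$, which does not affect the contraction in Appendix B. The quantities in (3) also change by $\Gamma^{-a+O(1)}$, and Theorems 3.3 and 4.2 leave room for that. Thus every outer iteration ends in a good state, and Lemma 3.2 applies.

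**The implicit step.** On each of its two blocks, $\nabla\psi$ has coordinates $b\,\mathrm{sgn}(x_j)|x_j|^{q-1}$. Here $x$ is the displacement of that block from $\zeta^\circ$, and

$$b=\frac{16}{q-1}\|x\|_q^{2-q}.\tag{26}$$

Fix positive trial values $b_1,b_2$ for the two blocks. Equation (16) then gives $\xi$ explicitly, and it gives $\beta_j$ as a decreasing function of $v_j$. Substitution leaves a strictly increasing scalar equation for each $v_j$, which we solve by bisection. The derivatives of $\phi_j$ have closed forms involving polynomials and exponentials.

To enforce (26), consider an equation $b\nabla Q(x)+\mathcal N(\zeta)=0$, where $Q(x)=\|x\|_q^q/q$ and $\mathcal N$ is monotone. If $x$ and $x'$ solve it for $b<b'$, monotonicity and convexity give

$$b\,(Q(x)-Q(x'))\le b'(Q(x)-Q(x')).$$

So $\|x\|_q$ is nonincreasing in $b$, and (26) can be solved by bisection. We nest the search for $b_2$ inside the search for $b_1$.

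To reach a residual of $2^{-L^2}\Gamma^{-O(1)}$ in (16), it suffices to search $b_1,b_2\in[2^{-\mathrm{poly}(L)},2^{\mathrm{poly}(L)}]$. If a root lies below this interval, the lower endpoint gives such a residual. On the interval, the solutions have size $2^{\mathrm{poly}(L)}$. The equations are strongly monotone there with modulus $2^{-\mathrm{poly}(L)}$, so the solutions are $2^{\mathrm{poly}(L)}$-Lipschitz in $b_1,b_2$. Finally, $\nabla\psi$ is Hölder continuous there with exponent $q-1=\Omega(1/L)$. Hence each bisection needs $\mathrm{poly}(L)$ steps, and (16) is solved by $\tilde O(1)$ scans of vectors of length $\tilde O(p)$.

**Rounding.** All matrices that we invert or factor are positive definite, with eigenvalues in $[\Gamma^{-O(1)},\Gamma^{O(1)}]$. Recursion on Schur complements reduces these operations to matrix products. Each of its $O(L)$ levels amplifies errors by $\Gamma^{O(1)}$, so $\mathrm{poly}(L)$ bits suffice; see Demmel et al. [2007], who also cover fast multiplication.

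We stop with failure if an iterate of Algorithm 2 exceeds a large fixed power of $\Gamma$. Below this threshold, all rounding errors, including those in $Z$ and the records, add a residual of size at most $\varepsilon'$ to (16). Words of $\mathrm{poly}(L)$ bits make $\varepsilon'$ smaller than any prescribed fixed power of $1/\Gamma$. For the analysis, continue in exact arithmetic above the threshold. The residual adds at most

$$\varepsilon'\|\Delta_{i+1}\|_1\le\frac\gamma{16}\mathcal E_{i+1}+\frac{4(\varepsilon')^2}{\gamma\mu}$$

to each step in Appendix D. Inequality (25) then yields $\bar{\mathcal E}\le\mathcal E_0/2+\Gamma^{O(1)}(\varepsilon')^2$, which is sufficient. Markov's inequality applied to $\sum_i\mathcal E_i$ shows that the threshold is reached with negligible probability. Rounding the sampling probabilities changes the failure probability negligibly. Rounding $\theta$ widens the admissible range by less than a factor of $2$, which the estimates in Appendices A and B allow. The total failure probability is below $0.1$.

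**Cost.** Sorting $\tilde O(nl)$ words takes $\tilde O(m)$ transfers [Aggarwal and Vitter 1988]. In particular, we can transpose a matrix or arrange it in square tiles at this cost. With tiles of side $\Theta(\sqrt M)$, a product with dimensions $\tilde O(p)\times\tilde O(n)\times\tilde O(n)$ takes

$$\tilde O\big(m+pn^2/(B\sqrt M)\big)=\tilde O\big(m(1+n/\sqrt M)\big)$$

transfers. The same bound covers the recursive inversion of an $n\times n$ matrix.

The radii, $G$, update (8), $Z$ and $\mathcal A\zeta_0$ each need $O(1)$ such operations. The sample $\bar A$ is extracted by prefix sums and sorting. The matrix $Y$ needs $O(\log p)$ butterfly stages, each consisting of a sort and a scan. For a file of records, all vectors $Z\sigma$ come from one product of $Z$ with an $N\times T$ sign matrix. The $kT=\tilde O(p)$ requested rows of $Y$ are copied and put in order by sorting.

A step of Algorithm 2 works on $\tilde O(p)$ words. If these fit in memory, the steps only read the file sequentially. Otherwise $B=\tilde O(p)$, and scans and sorts perform each step in $\tilde O(p/B)$ transfers. In both cases, the $T$ steps take $\tilde O(m)$ transfers and $\tilde O(nl)$ operations.

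Each of these tasks occurs $\tilde O(1)$ times. Only the matrix operations take more than $\tilde O(nl)$ time. They take $\tilde O(n^2l)$ time classically and $\tilde O(l\,n^{\omega-1+o(1)})$ with fast multiplication. This proves the theorem for $n\le l$. For $n>l$, the reduction in Section 6.1 adds one $l\times n\times l$ product and $O(1)$ smaller operations, which satisfy the stated bounds with $d=l$. ∎
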